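# The Exact Price of Speculating with Exponential Races

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential race speculative decoding (ERSD) verifies tokens by a rule that ignores the drafter. We ask how much speed this costs, compared with the best token-by-token verifier designed for that drafter. Speed is inversely proportional to an entropy, so the additive guarantees of channel simulation do not answer this question. We determine the worst case exactly. If the best verifier has entropy $h$, the race has entropy at most $\Phi(h)$, where $\Phi$ interpolates linearly between the points $(\ln j,\ j\ln j-(j-1)\ln(j-1))$. No drafter-independent rule has a better guarantee, for any $h$. In particular, if large draft trees are built from the race clocks, ERSD retains half of the optimal speed-up. We also prove a guarantee that holds for every tree size and vocabulary, and raise the fraction $1/2$ to $\ln 2$ when logit errors are independent.

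## 1 Introduction

A large language model normally produces one token per call. Speculative decoding produces several: a cheap drafter proposes $k$ tokens, the target evaluates them together, and a verifier keeps some of them without changing the law of the text (Leviathan et al., 2023).

Kobus and Gündüz (2025) relate this procedure to channel simulation. They identify the standard verifier, greedy speculative decoding (GSD), with greedy rejection sampling, and they derive ERSD from the Poisson functional representation. Through Tunstall codes, they show that an optimal draft tree gives a speed-up of about $\ln k/\mathbf H[R]$, where $\mathbf H[R]$ is the entropy of the index of the accepted token. In their experiments, the two verifiers perform alike on large trees.

ERSD gives every token an exponential clock, and uses the same verifier whatever the drafter knows. A verifier tailored to that knowledge could have lower entropy. *By what factor can it be faster?* For a single draft, the classical loss in acceptance probability is at most a factor of two. For the entropy, which governs whole trees, the best bound we know is an additive loss of one nat. This says little for good drafters: at $0.1$ nats per token, it allows ERSD to be eleven times slower.

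Our contributions are:

- The exact worst-case entropy of the race at every value of the optimal entropy, with a matching lower bound for all drafter-independent samplers (Theorems 3.1 and 3.2).
- Guarantees for ERSD against every token-by-token decoder: a sharp one for large trees, and a uniform one for all tree sizes (Theorem 4.2 and Corollary 4.3).
- A better factor for independent logit errors, and a proof that the race is at least as predictable as GSD on large flat vocabularies (Theorem 3.4 and Proposition 5.1).

The vocabulary $\Omega$ is finite. Entropies are in nats, and $h_b$ is the binary entropy function. A *row* is a probability distribution on $\Omega$.

## 2 Speculative decoding

We generate $n$ tokens. A *context* $c$ is a string of length less than $n$, and $P_c$ is the target's next-token row there. The drafter's knowledge is a prior $\mu_c$ for $P_c$, for example a draft model together with a law for its errors. Rows at different contexts are independent. The priors are otherwise arbitrary and may vary with $c$.

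A *rule* is a measurable map from rows to tokens. A *sampler* for a prior $\mu$ is a random rule $g$, independent of $P\sim\mu$, such that $\Pr\{g(P)=x\mid P\}=P(x)$ almost surely. It is *universal* if this holds for every row. A drafter who sees $g$ but not $P$ has the posterior

$$r(x)=\mu\{p:g(p)=x\}.$$

We write

$$H(g)=\mathbf E\,H(r),\qquad H^*=\inf_g H(g),$$

where the infimum is over samplers for $\mu$. In channel simulation, $H^*$ is the least entropy of the output given the common randomness.

A *token-by-token decoder* with budget $k$ repeats three steps:

1. **Drafting.** Using its randomness and all earlier calls, it chooses a tree of contexts, rooted at the current text, with at most $k$ further vertices. It also chooses a rule at each vertex.
2. **Evaluation.** One target call reveals the rows at all vertices.
3. **Verification.** Starting at the root, it appends the tokens chosen by the rules until the text leaves the tree.

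We require the text to have the target law, given the rows. If $N$ is the number of calls, the speed-up is $n/\mathbf EN$. Both GSD and ERSD have this form, on any tree. A decoder is *drafter-invariant* if its rules are independent universal samplers, one per context, chosen without reference to the priors. Its trees may still use the priors.

The closest work concerns one-shot channel simulation. Hill et al. (2026) show that rejection sampling has entropy at most $H^*+1$. Flamich et al. (2026) and Li (2026) prove the same for the Poisson functional representation, which on a finite alphabet is the race. Our bound is strictly smaller at every $H^*$, and we know of no earlier multiplicative bound. For two rows, the optimal worst-case agreement of a universal sampler is known (Bavarian et al., 2020). Daliri et al. (2025) introduce drafter invariance and show that the race agrees at least as often as rejection sampling. Anari et al. (2024) bound the probability that many rows all agree. Finally, Zeng and Zanette (2026) shape draft trees using the verifier's randomness and report empirical gains. Our algorithm is an idealized form of their idea.

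## 3 Exponential Races

The race draws independent clocks $e_x\sim\mathrm{Exp}(1)$ and maps a row $p$ to $\arg\min_x e_x/p(x)$. It is a universal sampler, and we denote its entropy by $H^{\rm race}$. Put

$$\kappa_j=j\,h_b(1/j)=j\ln j-(j-1)\ln(j-1),\qquad j=1,2,\dots$$

Let $\Phi$ be the piecewise linear function on $[0,\infty)$ with $\Phi(\ln j)=\kappa_j$. The expansion

$$\kappa_j=\ln j+1-\sum_{i\ge1}\frac{j^{-i}}{i(i+1)}$$

shows that $\Phi$ is increasing and concave, with $\Phi(h)<h+1$. Also $\Phi(h)\le2h$, with equality for $h\le\ln2$.

To treat finite trees, we need the Tsallis entropies as well. Let $\varphi_\theta(z)=z(1-z^\theta)/\theta$ for $0<\theta\le1$, and $\varphi_0(z)=-z\ln z$. Set $H_\theta(g)=\mathbf E\sum_x\varphi_\theta(r(x))$, and define $H^*_\theta$ and $H^{\rm race}_\theta$ accordingly.

**Theorem 3.1 (Upper bound).** *For every vocabulary and every prior,*

$$H^{\rm race}\le\Phi(H^*),\qquad H^{\rm race}_\theta\le2H^*_\theta\quad(0\le\theta\le1).$$

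**Theorem 3.2 (Lower bound).** *For all $h,\varepsilon>0$ there is a vocabulary on which every universal sampler $g$ has a prior with $H^*\le h$ and $H(g)\ge\Phi(h)-\varepsilon$.*

Thus one sampler attains the best possible guarantee at all entropy levels at once. The proofs are in Appendices A and B.

The upper bound starts by running a single rule on $m$ independent rows. Each $H_\theta$ is a positive combination, over $m$, of the expected number of distinct outputs minus one. Sharing clocks keeps that number small.

**Lemma 3.3 (Distinct winners).** *Fix rows $p_1,\dots,p_m$. Let $T_{x,i}$ be exponential with rate $p_i(x)$, and let the vectors $(T_{x,i})_{i\le m}$ be independent across tokens $x$. Put $X_i=\arg\min_xT_{x,i}$. For every $x$, the probability that $x\in\{X_1,\dots,X_m\}$ is smallest when $T_{y,i}=e_y/p_i(y)$ for all $y$ and $i$.*

This extends the comparison of Daliri et al. (2025) from two rows to any number.

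The priors in Theorem 3.2 have strongly dependent errors: raising one token's probability lowers that of a particular rival. Without such dependence, the race loses less.

**Theorem 3.4 (Independent logit errors).** *Suppose that $P(x)=a_x/\sum_ya_y$, where the $a_x$ are independent positive random variables with arbitrary laws. Then $H^{\rm race}\le H^*/\ln2$.*

The proof is in Appendix C.

## 4 Drafting from the Clocks

The drafter should spend its budget where the race is close. Algorithm 1 does so with a thresholded Tunstall tree.

**Algorithm 1** (ERSD with budget $k$ and depth limit $0<D\le k$).

1. Give every context $c$ its own clocks, and let $r_c$ be the resulting posterior.
2. Give each continuation $w$ of the current text the weight $r(w)$, the product of the posteriors along its path.
3. Draft all contexts $w$ of depth at most $D$ with $r(w)\ge D/k$.
4. Evaluate the target, follow the race winners until they leave the tree, and repeat from step 2.

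Each depth contains at most $k/D$ vertices, so the budget is respected.

Let $\pi(c)$ be the probability that the text begins with $c$. It is the same for all decoders, and $\sum_c\pi(c)=n$. Let $g_c$ be the rule that a decoder uses at $c$, conditioned on the text reaching $c$.

**Lemma 4.1 (Tunstall bounds).** *For every token-by-token decoder, $g_c$ is a sampler for $\mu_c$ whenever $\pi(c)>0$. With $\mathcal H_\theta=\sum_c\pi(c)H_\theta(g_c)$, we have*

$$\mathcal H_0\le\mathbf EN\cdot\ln\big((k+1)|\Omega|\big),\qquad \mathcal H_\theta\le\mathbf EN\cdot\big(\ln(k+1)+1/\theta\big)\quad(0<\theta\le1).$$

*For $D<k$, Algorithm 1 satisfies*

$$\mathbf EN\le1+\frac nD+\frac{\theta\,\mathcal H_\theta}{1-(D/k)^\theta},$$

*where the last term is $\mathcal H_0/\ln(k/D)$ at $\theta=0$. This remains true if the races are replaced by any independent samplers.*

The first inequality is the argument of Kobus and Gündüz (2025), conditioned on the verifier's randomness. The second removes the vocabulary size.

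**Theorem 4.2 (Number of calls).** *Let $h=\frac1n\sum_c\pi(c)H^*(\mu_c)$. Let $N$ count the calls of any token-by-token decoder with budget $k$, and let $N^{\rm race}$ count those of Algorithm 1 with the same budget. For $D<k$,*

$$\mathbf EN\ge\frac{nh}{\ln((k+1)|\Omega|)},\qquad\mathbf EN^{\rm race}\le1+\frac nD+\frac{n\,\Phi(h)}{\ln(k/D)}.$$

*Moreover, for all $k\ge1$, all vocabularies and all priors, the choice $D=\sqrt k$ gives*

$$\mathbf EN^{\rm race}\le10\,\mathbf EN+\frac n{\sqrt k}+1.$$

**Corollary 4.3 (Speed-up).** *Fix $\Omega$. Let $n\to\infty$, suppose that $h$ tends to a positive limit, again written $h$, and then let $k\to\infty$. The best token-by-token speed-up is $(1+o(1))\ln k/h$. ERSD attains at least the fraction*

$$\frac h{\Phi(h)}-o(1)\ \ge\ \frac12-o(1)$$

*of it. Over all vocabularies and all priors with $H^*(\mu_c)\le h$, no drafter-invariant decoder guarantees a fraction above $h/\Phi(h)$. With independent logit errors, ERSD attains at least $\ln2-o(1)$.*

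These three statements are proved in Appendix D.

## 5 Examples

**The tree must see the clocks.** Let $\Omega=\{0,1\}$, let the draft model $Q$ be uniform, and let $P(1)=\frac12\pm\varepsilon$ with equal probability at every context. The race outputs $1$ when the uniform variable $e_1/(e_0+e_1)$ is below $P(1)$. Hence $H^{\rm race}=2\varepsilon\ln2$.

The second arrival under $Q$ wins with probability $\varepsilon$, so $\mathbf H[R]=h_b(\varepsilon)$. Large trees with a fixed shape in arrival ranks are therefore slower than Algorithm 1 by the factor $h_b(\varepsilon)/(2\varepsilon\ln2)$. This is unbounded as $\varepsilon\to0$.

**Comparison with GSD.** GSD has the higher acceptance probability for the first draft. On flat vocabularies the order of the entropies is the opposite, even if the drafter sees all of GSD's randomness.

**Proposition 5.1 (Flat vocabularies).** *Let $L\ge0$ have mean one and take finitely many values, with rational probabilities. Let $Q$ be uniform, and let $|\Omega|P$ be a uniformly random arrangement of a list whose empirical law is that of $L$. Then*

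$$H^{\rm race}\le\int_0^\infty h_b(\Pr\{L>v\})\,dv\le\liminf_{|\Omega|\to\infty}H^{\rm GSD},$$

*where GSD drafts without replacement until a token is accepted.*

The gap can be strict. For $L=1\pm\varepsilon$ with equal probability, the integral is $2\varepsilon\ln2$, while $\limsup H^{\rm race}\le2\varepsilon h_b(1/4)+O(\varepsilon^2)$. For small $\varepsilon$ and large trees, ERSD is then about $23\%$ faster. Appendix E has the details.

## 6 Limitations

The comparison class is token-by-token verification. It excludes block verification, which uses later rows to decide earlier tokens and can be faster. We assume independent rows and known priors, and we do not charge for computing posteriors. The fraction $h/\Phi(h)$ is sharp only as $k\to\infty$, and the constants $10$ and $\ln2$ are not claimed to be sharp. The term $n/\sqrt k$ in Theorem 4.2 dominates once the competing speed-up far exceeds $\sqrt k$. We report no experiments.

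## 7 Conclusion

Fixing the verifier before the drafter is known raises the entropy from $h$ to $\Phi(h)$ in the worst case, and the exponential race never pays more. On large draft trees, a tailored token-by-token verifier can therefore gain at most a factor of two over ERSD. Ignoring the clocks when shaping the tree can lose an unbounded factor.

## A The upper bound

**Proof of Lemma 3.3.** Fix $x$, and discard the indices $i$ with $p_i(x)=0$. If none remain, there is nothing to prove. Put

$$M_i=\min_{y\ne x}T_{y,i},\qquad Z=\max_ip_i(x)M_i.$$

Given the clocks of the other tokens, $x$ wins race $i$ with probability $1-e^{-p_i(x)M_i}$. It therefore wins some race with probability at least $1-e^{-Z}$. Equality holds if $x$ has a shared clock, because the events are then nested.

It remains to show that shared clocks make $Z$ stochastically smallest. Fix $y\ne x$ and $z>0$, and condition on all tokens other than $x$ and $y$. Then $Z>z$ exactly when $T_{y,i}>z/p_i(x)$ for some $i$ in a fixed set. This union has probability at least that of its most likely member, with equality if $y$ has a shared clock. Replacing the clocks one token at a time finishes the proof. ∎

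The next lemma compares entropy with the extropy of Lad et al. (2015). Reduction to uniform distributions is familiar from information diagrams (Harremoës and Topsøe, 2001).

**Lemma A.1.** *Every row $r$ satisfies $\sum_xh_b(r(x))\le\Phi(H(r))$.*

**Proof.** Equality holds when $r$ is uniform on its support. The concave function $\Phi$ is the infimum of its linear pieces. So it suffices to show that, for each $\lambda$, the function

$$\sum_xh_b(r(x))-(1+\lambda)H(r)=\sum_x\psi(r(x)),\qquad\psi(z)=\varphi_0(1-z)-\lambda\varphi_0(z),$$

has a maximizer that is uniform on its support.

Suppose a maximizer has entries $a>b>0$ with $a+b<1$. Put $s=\ln(a/b)$ and $t=\ln\frac{1-b}{1-a}$. Since $a(1-a)>b(1-b)$, we have $s>t>0$. The first-order condition $\psi'(a)=\psi'(b)$ gives $\lambda=t/s$. Then

$$\psi''(a)+\psi''(b)=\lambda\Big(\frac1a+\frac1b\Big)-\frac1{1-a}-\frac1{1-b}=\frac{2t}{a-b}\Big(\frac{\sinh s}s-\frac{\sinh t}t\Big)>0,$$

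which contradicts maximality.

Hence a maximizer is uniform on its support or has exactly two positive entries. On two points the function equals $(1-\lambda)H(r)$, which is maximized by a point mass or a uniform pair. ∎

**Proof of Theorem 3.1.** Fix $\theta\in[0,1]$ and write $\varphi=\varphi_\theta$.

*Step 1: entropy counts distinct outputs.* The binomial series gives

$$\varphi(z)=\sum_{j\ge1}\beta_jz(1-z)^j,\qquad\beta_1=1,\quad\beta_{j+1}=\beta_j\frac{j-\theta}{j+1}.$$

The $\beta_j$ are nonincreasing and tend to zero. With $\gamma_m=\beta_{m-1}-\beta_m\ge0$, summation by parts gives

$$\varphi(z)=\sum_{m\ge2}\gamma_m\big[1-z-(1-z)^m\big],\tag{1}$$

$$\varphi(z)+\varphi(1-z)=\sum_{m\ge2}\gamma_m\big[1-z^m-(1-z)^m\big].\tag{2}$$

Let $P_1,P_2,\dots$ be independent draws from $\mu$, and put $X_i=g(P_i)$. Let $K_m$ be the number of distinct tokens among $X_1,\dots,X_m$. Given $g$, the $X_i$ are independent with law $r$. So (1) yields

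$$H_\theta(g)=\sum_{m\ge2}\gamma_m(\mathbf EK_m-1).\tag{3}$$

*Step 2: the race beats rejection sampling.* Let $(Y_l,U_l)_{l\ge1}$ be independent and uniform on $\Omega\times(0,1)$. The rejection sampler returns the first $Y_l$ with $U_l<p(Y_l)$.

Let these proposals arrive as a Poisson process of rate $|\Omega|$. The first acceptable proposal of token $x$ then arrives at an exponential time of rate $p(x)$, and different tokens use independent processes. Lemma 3.3 and (3) give $H^{\rm race}_\theta\le H^{\rm rej}_\theta$.

*Step 3: the entropy of rejection sampling.* Put $w_x(u)=\mu\{p:p(x)>u\}$. We claim that

$$H^{\rm rej}_\theta\le B_\theta:=\sum_x\int_0^1\big[\varphi(w_x(u))+\varphi(1-w_x(u))\big]\,du.\tag{4}$$

For $\theta=0$, this is in substance the ring toss computation of Hill et al. (2026).

For a nonnegative vector $v$ with total mass $|v|$, define $S(v)=|v|\sum_x\varphi(v(x)/|v|)$, with $S(0)=0$. This function is concave and homogeneous.

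Let $w=w_{Y_1}(U_1)$. Let $g'$ be the rule formed from the later proposals, and $r'$ its posterior. Then $r=w\delta_{Y_1}+v$, where $|v|=1-w$ and

$$v(x)=\mu\{p:\ p(Y_1)\le U_1,\ g'(p)=x\}.$$

The function $\varphi$ is subadditive and satisfies $\varphi(ab)\le b\varphi(a)+a\varphi(b)$. Therefore

$$S(r)\le\varphi(w)+\varphi(1-w)+S(v).$$

Every row accepts the first proposal with probability $1/|\Omega|$, so $\mathbf E[v\mid g']=(1-1/|\Omega|)r'$. Jensen's inequality gives

$$H^{\rm rej}_\theta\le B_\theta/|\Omega|+(1-1/|\Omega|)H^{\rm rej}_\theta.$$

Since $H^{\rm rej}_\theta$ is finite, (4) follows.

*Step 4: comparison with an arbitrary sampler.* Let $g$ be any sampler. Given the rows, $X_i$ has law $P_i$. With $i$ ranging over $1,\dots,m$, it follows that

$$\begin{aligned}\int_0^1\big[1-w_x^m-(1-w_x)^m\big]du&=\mathbf E\big[\max_iP_i(x)-\min_iP_i(x)\big]\\&\le\Pr\{\text{some }X_i=x\}-\Pr\{\text{all }X_i=x\}\\&=\mathbf E\big[1-r(x)^m-(1-r(x))^m\big].\end{aligned}$$

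Summed over $x$, the right side is $\mathbf E[K_m\mathbf 1\{K_m\ge2\}]$, which is at most $2(\mathbf EK_m-1)$. By (2) and (3),

$$B_\theta\le\mathbf E\sum_x\big[\varphi(r(x))+\varphi(1-r(x))\big]\le2H_\theta(g).$$

For $\theta=0$, Lemma A.1 and Jensen's inequality bound the middle term by $\Phi(H(g))$. Taking the infimum over $g$ proves both statements. ∎

## B The lower bound

Rows that are uniform on a random set are a standard source of lower bounds (Li and El Gamal, 2018; Bavarian et al., 2020; Li, 2026). We hide in such a set a structure that only a tailored sampler can use.

**Proof of Theorem 3.2.** Write $h=\alpha\ln j+(1-\alpha)\ln(j+1)$ with $0<\alpha\le1$. Partition the vocabulary into $M$ groups, of which $\lceil\alpha M\rceil$ have size $j$ and the rest have size $j+1$. Form a set $A$ by picking one token uniformly from each group, independently. Let $P$ be uniform on $A$.

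A tailored sampler draws a uniform group and returns its token in $A$. Its entropy is the average log-size of a group, so $H^*\le h$.

Now fix a universal sampler $g$. Choose the partition uniformly among those with these group sizes, independently of $g$. Let $r$ be the posterior given $g$ and the partition, and let $X=g(P)$. Write $j_x$ for the size of the group of $x$, and put $\kappa(x)=\kappa_{j_x}$ and $\bar\kappa=\kappa_{j+1}$.

*Step 1: likely outputs lie in different groups.* Draw two sets $A_1,A_2$ independently from the same partition, with outputs $X_1,X_2$. Let $\Delta=|A_1\setminus A_2|$.

If $X_1\ne X_2$ lie in one group, then $X_1\in A_1\setminus A_2$ and $X_2\in A_2\setminus A_1$. Each token of $A_1\setminus A_2$ shares its group with exactly one token of $A_2\setminus A_1$. By symmetry, this partner is uniform given $(g,A_1,A_2)$. Hence

$$\mathbf E\sum_{x\ne y\text{ in one group}}r(x)r(y)\le\delta_M:=\mathbf E\big[\mathbf 1\{\Delta>0\}/\Delta\big].$$

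Since $h>0$, the number of groups of size at least two tends to infinity with $M$. Each of them contributes to $\Delta$ independently, with probability at least $1/2$. So $\delta_M\to0$.

Fix $u>0$ and let $T=\{x:r(x)\ge u\}$. Except with probability $\delta_M/u^2$, the tokens of $T$ lie in different groups.

*Step 2: choosing among independent tokens costs entropy.* Condition on $g$ and a partition for which the tokens of $T$ lie in different groups. Call $x\in T$ *present* if $x\in A$. These events are independent, with probabilities $1/j_x$.

Add a symbol $*$ that is always present, with $j_*=1$ and $\kappa(*)=0$. Define weights and costs by

$$\rho(x)=r(x)\ \ (x\in T),\qquad\rho(*)=ue^{\bar\kappa},\qquad C(x)=-\ln\rho(x)-\kappa(x).$$

Scan $T\cup\{*\}$ in order of increasing cost, and let $Y$ be the first present symbol. Then

$$-\ln r(X)-\kappa(X)\ge C(Y).$$

Indeed, if $X\in T$ then $X$ is present, and otherwise the left side exceeds $C(*)$.

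The chain rule along the scan gives

$$H(Y)=\sum_x\Pr\{\text{the scan reaches }x\}\,h_b(1/j_x)=\mathbf E\kappa(Y).$$

The weights sum to at most $1+ue^{\bar\kappa}$. By Gibbs' inequality, $\mathbf E[-\ln\rho(Y)]\ge H(Y)-ue^{\bar\kappa}$. Thus $\mathbf EC(Y)\ge-ue^{\bar\kappa}$, and

$$H(r)\ge\sum_xr(x)\kappa(x)-ue^{\bar\kappa}.$$

*Step 3: averaging.* Use $H(r)\ge0$ on the exceptional event. Averaging over $g$ and the partition gives

$$\mathbf EH(r)\ge\mathbf E\kappa(X)-ue^{\bar\kappa}-\bar\kappa\,\delta_M/u^2.$$

Given the partition and $A$, the token $X$ is uniform on $A$. Therefore $\mathbf E\kappa(X)\to\alpha\kappa_j+(1-\alpha)\kappa_{j+1}=\Phi(h)$. Choose $u$ small and then $M$ large, both independently of $g$. Some partition then gives $H(g)\ge\Phi(h)-\varepsilon$. ∎

## C Independent logit errors

We need a selection-bias inequality in the spirit of Russo and Zou (2016), but linear in the entropy. Let $\Lambda_x$ be independent logistic variables, with distribution function $F(t)=1/(1+e^{-t})$.

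**Lemma C.1.** *For any finitely many reals $b_x$, we have $\mathbf E\max_x(\Lambda_x+b_x)\le\log_2\sum_x2^{b_x}$.*

**Proof.** Start with two terms. After a shift, put

$$Y=\max(\Lambda_1,\Lambda_2-d),\qquad Z=\Lambda_1+b,\qquad b=\log_2(1+2^{-d}),\quad d\ge0.$$

Then $\mathbf EY=\int F(t)(1-F(t+d))\,dt=d/(e^d-1)$. We first show that $\mathbf EY\le b$. Write $\lambda=\ln2$.

For $d\le4/3$, put $y=d/2$. The claim becomes $y\coth y\le1+\lambda^{-1}\ln\cosh(\lambda y)$. The left side is at most $1+y^2/3$, and the right side is at least $1+\lambda y^2/2-\lambda^3y^4/12$. This suffices, because $\lambda/2-\lambda^3/27>1/3$.

For $d\ge4/3$, the inequality $\ln(1+u)\ge2u/(2+u)$ reduces the claim to

$$(e^d-1)/d-\lambda(2^d+1/2)\ge0.$$

At $d=4/3$, the first term exceeds $2.095$ and the second is below $2.094$. The difference is increasing in $d$: its Taylor coefficient of order $i\ge1$ is $(\frac1{i+1}-\lambda^{i+1})/i!$, which is positive because $\max_{m\in\mathbb N}m\lambda^m=3\lambda^3<1$.

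Next, the distribution functions satisfy

$$1/F_Y(t)-1/F_Z(t)=e^{-t}\big(1+e^{-d}-e^b+e^{-d-t}\big).$$

The bracket decreases in $t$. Hence the function $s\mapsto\mathbf E\max(Z,s)-\mathbf E\max(Y,s)$, whose derivative is $F_Z-F_Y$, first increases and then decreases. Its limits are $b-\mathbf EY\ge0$ at $-\infty$ and $0$ at $+\infty$, so it is nonnegative.

Merging two terms in this way therefore cannot decrease the expected maximum with the remaining, independent terms. It also preserves $\sum_x2^{b_x}$. Induction finishes the proof. ∎

**Proof of Theorem 3.4.** Using quantiles, write each $a_x$ as a nondecreasing function of $\Lambda_x$. For every sampler, the output $X$ satisfies

$$\mathbf E\Lambda_X=\mathbf E\sum_xP(x)\Lambda_x=:\beta.$$

Condition on the rule, and apply Lemma C.1 with $b_x=\log_2r(x)$ on the support of $r$. This gives $\mathbf E[\Lambda_X+\log_2r(X)]\le0$. Hence $H^*\ge\beta\ln2$.

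For the race, $X$ is a function of $\Lambda$ and the clocks $e$. Let $\Lambda_{-x}$ denote all coordinates except $\Lambda_x$. By the chain rule and independence,

$$H^{\rm race}=I(X;\Lambda\mid e)\le\sum_xI(X;\Lambda_x\mid\Lambda_{-x},e)=\sum_xH(X\mid\Lambda_{-x},e).$$

Given $(\Lambda_{-x},e)$, the winner is $x$ if $\Lambda_x$ exceeds a threshold $t$, and is one fixed other token otherwise. The conditional entropy is

$$h_b(F(t))=\int_{F(t)}^1\ln\frac u{1-u}\,du=\mathbf E\big[\Lambda_x\mathbf 1\{\Lambda_x>t\}\big].$$

Averaging and summing over $x$ gives $H^{\rm race}\le\mathbf E\Lambda_X=\beta$. ∎

## D Draft trees

**Proof of Lemma 4.1.** Consider the first call whose tree contains $c$. Its rules are fixed before $P_c$ is read. If the text misses $c$ in this call, it has branched away from $c$ for good. So the event of reaching $c$, together with the rule used there, is independent of $P_c$. Since the text has the target law, $g_c$ is a sampler.

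Give the token $x$ generated at $c$ the surprise $\iota=-\ln r_c(x)$. Put $\omega(\iota)=(1-e^{-\theta\iota})/\theta$, or $\omega(\iota)=\iota$ if $\theta=0$. The expected sum of $\omega(\iota)$ over the text is $\mathcal H_\theta$.

*Lower bounds on $N$.* Condition on everything before a call. The root lies outside all earlier trees, so no row of the current tree has been read. Verification is therefore a Markov chain with transitions $r_c$.

The string $Z$ generated by the call takes at most $(k+1)|\Omega|$ values. Its expected total surprise is $H(Z)\le\ln((k+1)|\Omega|)$.

Let $Z'$ be $Z$ without its last token, which is a vertex of the tree. Since $\Pr\{Z'=w\}\le r(w)$, the expected surprise of $Z'$ is at most $H(Z')\le\ln(k+1)$. Use $\omega(\iota)\le\iota$ on $Z'$, and $\omega\le1/\theta$ on the last token. Summing over calls proves the first two inequalities.

*Upper bound on $N$.* In Algorithm 1, each call but the last either generates more than $D$ tokens or has total surprise above $\ln(k/D)$. There are at most $n/D$ calls of the first kind. The function $\omega$ is increasing and subadditive, so each call of the second kind contributes at least $\omega(\ln(k/D))$ to $\sum\omega(\iota)$. Taking expectations gives the last inequality. ∎

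**Proof of Theorem 4.2.** Every decoder has $\mathcal H_0\ge nh$. Theorem 3.1 and the concavity of $\Phi$ give $\mathcal H_0^{\rm race}\le n\Phi(h)$. The first two bounds now follow from Lemma 4.1.

For the last bound, if $k\le7$ then $N^{\rm race}\le n\le8N$. If $k\ge8$, take $\theta=2/\ln k\le1$, so that $(D/k)^\theta=1/e$. Theorem 3.1 gives $\mathcal H^{\rm race}_\theta\le2\mathcal H_\theta$. By Lemma 4.1,

$$\mathbf EN^{\rm race}\le1+\frac n{\sqrt k}+\frac2{1-1/e}\Big(\frac{2\ln(k+1)}{\ln k}+1\Big)\mathbf EN.$$

The coefficient of $\mathbf EN$ decreases in $k$ and is below $9.9$ at $k=8$. ∎

**Proof of Corollary 4.3.** Take $D=\ln^2k$. Theorem 4.2 gives the bound for ERSD and the upper bound on every speed-up. Running Algorithm 1 with nearly optimal samplers attains that upper bound.

Given a drafter-invariant decoder, choose each $\mu_c$ by Theorem 3.2. By Lemma 4.1, its speed-up is at most $(1+o(1))\ln k/(\Phi(h)-\varepsilon)$. Tailored samplers achieve at least $(1-o(1))\ln k/h$. For independent logit errors, use Theorem 3.4 in place of Theorem 3.1. ∎

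## E Comparison with greedy decoding

**Proof of Proposition 5.1.** Put $V=|\Omega|$. Here $w_x(u)=\Pr\{L>Vu\}$, so the integral equals $B_0$. The first inequality follows from Steps 2 and 3 of Appendix A.

For GSD, let $s(t)=\mathbf E(L-t)_+$. By induction, after $i$ rejections the residual is proportional to $(VP(x)-t_i)_+$, where

$$t_0=0,\qquad t_{i+1}=t_i+\frac V{V-i}\,s(t_i).$$

The next draft $x$ is accepted when $VP(x)>t_i+U_{i+1}(t_{i+1}-t_i)$, with $U_{i+1}$ uniform.

Let $J$ be the accepted position. Given the draft order and the uniforms, expand the entropy of $J$ by the chain rule over the decisions to accept or reject. As $V\to\infty$, the ratios $VP(x)$ of any fixed number of drafts become independent copies of $L$. The thresholds converge to the solution of $t_{i+1}=t_i+s(t_i)$.

In this limit, a draft at step $i+1$ is rejected with probability $s(t_{i+1})/s(t_i)$, so $\Pr\{J>i\}=s(t_i)$. If $s(t_i)>0$, the cut points almost surely avoid the atoms of $L$. The corresponding term of the chain rule then converges to

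$$s(t_i)\int_0^1h_b\big(\Pr\{L>t_i+u\,s(t_i)\}\big)\,du=\int_{t_i}^{t_{i+1}}h_b(\Pr\{L>v\})\,dv.$$

The limiting thresholds increase to a zero of $s$, so these intervals cover $[0,\max L)$. Fatou's lemma gives the second inequality. ∎

For the example $L=1\pm\varepsilon$, only tokens with $e_x\le\frac{1+\varepsilon}{1-\varepsilon}\min_ye_y$ can win. Let $W$ be their number. Given the smallest clock, $W-1$ is binomial with mean at most $\frac{2\varepsilon}{1-\varepsilon}V\min_ye_y$, and $V\min_ye_y\sim\mathrm{Exp}(1)$. Hence

$$\Pr\{W=2\}\le2\varepsilon+O(\varepsilon^2),\qquad\mathbf E(W-1)(W-2)=O(\varepsilon^2).$$

If $W=2$, the runner-up wins only when it has the high ratio and the leader has the low one. This has probability tending to $1/4$. If $W\ge3$, the entropy is at most $\ln W\le(W-1)(W-2)$. Therefore $\limsup H^{\rm race}\le2\varepsilon h_b(1/4)+O(\varepsilon^2)$.
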